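# How similar may the portfolios be? Sharp thresholds for a fair Young Physicists' Tournament

Claude

*Autonomous unpublished manuscript*

**Abstract.** In several national Young Physicists' Tournaments, each team presents three problems of its own choice, one per round, in Fights of three or four teams. Cechlárová, Cseh, Jankó, Kireš and Miňo call a schedule fair if no team watches another team present one of its own problems. They observe that fairness can fail when the choices are too similar. We ask how much similarity can always be tolerated.

The correlation of a tournament is the largest fraction of the teams choosing one problem that pairwise share a second problem. Fix the number of problems and the maximum size of a school, and use the official room sizes. For a large number $n$ of teams, we show that the critical correlation is $1/2$ if $3$ divides $n$, and $1/3$ otherwise. Any fixed margin below the critical value guarantees a fair schedule that separates schoolmates and repeats no meeting. At the critical value, there are arbitrarily large tournaments without a single fair round. A version with an additive margin holds for any number of problems.

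## 1 Introduction

The Young Physicists' Tournament is a competition in which teams of high school students defend their solutions of physics problems in small groups, called Fights. In some countries, each team submits a portfolio of three problems in advance. The organizers must then divide the teams into Fights for three rounds. A team gains an advantage if it hears a rival present a problem from its own portfolio, and Cechlárová et al. (2023) call a schedule *fair* if this never happens.

Their integer programs found fair schedules for most real tournaments. They attribute one failure to highly correlated portfolios, but they do not measure this correlation. This suggests the question of the present paper: *how strongly may the choices of the teams be correlated before fairness can become impossible?*

We measure correlation inside the group of teams that chose a given problem. A *bloc* is a part of this group in which every two teams share a further problem. Under the official room sizes, we prove that a fair schedule exists if every bloc falls short of a critical share of its group by an additive constant. The critical share is one half if the number of teams is divisible by three, and one third otherwise. The constant depends on the size of the schools, but not on the number of teams or problems. Neither share can be increased and the constant cannot be dropped, even if only one round has to be fair.

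The construction uses a coincidence in the rules: a portfolio contains three problems, and a standard Fight discusses three problems. The portfolios themselves can therefore serve as the agendas of the Fights.

### 1.1 Related work

**Student competitions.** Cechlárová et al. (2023) introduced the model and its three degrees of fairness. Using a theorem of Keszegh (2019), they determined when a feasible schedule with fixed groups exists under the official room sizes. They also proved that the order of speakers can always be balanced. For fair schedules they gave integer programs and experiments, but no sufficient condition for existence.

**Induced matchings.** Join each team to the problems in its portfolio. A fair Fight is an induced matching in this bipartite graph, so a fair schedule is a special strong edge coloring. Brualdi and Quinn Massey (1993) conjectured that $ab$ colors suffice when the two sides have maximum degrees $a$ and $b$. Huang, Yu and Zhou (2017) proved this for $a=3$, and Luo, Yu and Zhou (2026) proved the fractional and asymptotic versions in general.

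These bounds prescribe neither the sizes of the color classes nor their division into rounds. Moreover, their number of colors fits into the available Fights only if no problem is chosen by more than a third of the teams. Our result covers tournaments in which one problem is chosen by almost three fifths of the teams, which is the most that fairness allows.

**Tools.** Our rounding step is the argument of Beck and Fiala (1981); see Doerr and Srivastav (2003) for its multicolor form. Two of our counterexamples are instances of the divisibility and space barriers for hypergraph matchings (Keevash and Mycroft, 2015).

### 1.2 Outline

Section 2 recalls the rules and illustrates the idea, and Section 3 gives the definitions. In Section 4 we build fair Fights from matchings and present the counterexamples. Section 5 contains the main theorem. In Section 6 we derive the thresholds and discuss random portfolios and strong fairness.

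## 2 Background

In each of the three rounds, every team takes part in one Fight and presents one problem. The official rules use rooms of three teams whenever possible. If the number of teams leaves remainder 1 or 2 on division by three, then one or two rooms hold four teams.

Organizers have further wishes. As reported by Cechlárová et al. (2023), the German rules ask that schoolmates be separated, that no team have the same Opponent twice, and that each team meet six different teams. All three wishes are met if schoolmates never meet and no two teams meet twice.

To see the idea of our construction, take four teams with the portfolios $t_1=\{1,2,3\}$, $t_2=\{1,4,5\}$, $t_3=\{2,4,6\}$ and $t_4=\{3,5,6\}$. In Table 1, each portfolio is the agenda of one Fight, and its problems are presented by other teams.

| Agenda | Presenters, in the order of the agenda |
|---|---|
| 1, 2, 3 | $t_2,\ t_3,\ t_4$ |
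| 1, 4, 5 | $t_1,\ t_3,\ t_4$ |
| 2, 4, 6 | $t_1,\ t_2,\ t_4$ |
| 3, 5, 6 | $t_1,\ t_2,\ t_3$ |

*Table 1. Four fair Fights whose agendas are the four portfolios.*

Every team presents each of its problems once, and it never hears another presentation of them. These Fights cannot be divided into rounds, however. Section 4 constructs such Fights in general, and Section 5 deals with the rounds.

## 3 Notation and fairness concepts

Let $T$ be a set of $n$ **teams**, partitioned into **schools**. Each team $t$ has a **portfolio** $P(t)$ of three problems, and the list $\Pi$ of all portfolios is the **profile**. Problems that no team has chosen are disregarded. We write $n=3s+f$ with $f\in\{0,1,2\}$. There are $s$ rooms, of which $f$ hold four teams and the others hold three.

### 3.1 Schedules

In a **round**, the teams are distributed among the rooms and each team presents a problem from its portfolio. The teams in one room form a **Fight**. They present different problems, and we call the set of these problems the **agenda** of the Fight. A **schedule** consists of three rounds in which each team presents each of its problems once, together with an order of speakers in each Fight. The following notions are those of Cechlárová et al. (2023), restated in terms of agendas.

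**Definition 1.** A Fight is **fair** if the portfolio of each of its teams meets the agenda only in the problem which that team presents. A round or a schedule is fair if all its Fights are. A schedule is **weakly fair** if its first two rounds are fair. It is **strongly fair** if the three agendas attended by any one team are pairwise disjoint.

**Definition 2.** A schedule is **non-cooperative** if no Fight contains two teams from one school. It is **order fair** if each team speaks in three different positions in its three Fights.

Every schedule can be made order fair in polynomial time by changing only the orders of speakers (Cechlárová et al., 2023, Section 4.2).

### 3.2 Blocs and correlation

For a set $X$ of problems, let $d(X)$ be the number of teams whose portfolio contains $X$. We abbreviate this to $d(p)$, $d(p,q)$ and $d(p,q,r)$.

**Definition 3.** A **bloc** for a problem $p$ is a set of teams that all chose $p$ and pairwise share a problem other than $p$. Let $b(p)$ be the size of a largest bloc for $p$. The **correlation** of the profile is
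$$\kappa(\Pi)=\max_p \frac{b(p)}{d(p)}.$$

A family of pairwise intersecting 2-sets either has a common element or is a triangle. This makes $b(p)$ easy to compute.

**Observation 1.** The number $b(p)$ is the largest of the numbers $d(p,q)$ and $d(p,q,r)+d(p,q,u)+d(p,r,u)$, where $p,q,r,u$ are distinct. In particular,
$$\max_{q\ne p} d(p,q)\le b(p)\le \tfrac32\max_{q\ne p} d(p,q).$$

**Observation 2.** If a fair schedule exists, then $2d(p)\le 3(n-d(p))$ for every $p$, that is, $d(p)\le 3n/5$. If a strongly fair schedule exists, then $d(p)\le n/3$.

Indeed, $p$ is presented in $d(p)$ different Fights. In a fair schedule, each of them contains at least two teams that did not choose $p$, and each such team attends three Fights. In a strongly fair schedule, the $d(p)$ Fights have pairwise disjoint sets of teams.

## 4 Fair Fights via matchings

### 4.1 Portfolios as agendas

Fix a problem $p$. By a *pair* we mean a set of two problems other than $p$. The *pair of* a portfolio or 3-element agenda containing $p$ is obtained by deleting $p$. For a family $\mathcal F$ of pairs, let $w(\mathcal F)$ be the number of teams that chose $p$ and whose pair lies in $\mathcal F$.

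**Lemma 1.** Let $\mathcal A$ and $\mathcal B$ be nonempty families of pairs such that every member of $\mathcal A$ meets every member of $\mathcal B$. Then $w(\mathcal A)+w(\mathcal B)\le 2b(p)$.

*Proof.* Choose $\{q,r\}\in\mathcal B$. Every member of $\mathcal A$ contains $q$ or $r$. Hence $\mathcal A=\mathcal A_1\cup\mathcal A_2$, where the members of each $\mathcal A_i$ have a common element. In the same way, write $\mathcal B=\mathcal B_1\cup\mathcal B_2$. For $i=1,2$, put
$$\mathcal I_i=\mathcal A_i\cup\mathcal B_i\cup(\mathcal A\cap\mathcal B).$$
A member of $\mathcal A\cap\mathcal B$ meets every member of $\mathcal A\cup\mathcal B$. It follows that any two members of $\mathcal I_i$ meet, so $w(\mathcal I_i)\le b(p)$. Each member of $\mathcal A\cup\mathcal B$ lies in at least one $\mathcal I_i$, and each member of $\mathcal A\cap\mathcal B$ lies in both. Thus $w(\mathcal A)+w(\mathcal B)\le w(\mathcal I_1)+w(\mathcal I_2)\le 2b(p)$. ∎

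We use the theorem of Hall (1935) in the following form. A bipartite graph with $N$ vertices on each side has a perfect matching if $|L|+|R|\le N$ for all nonempty sets $L,R$ on opposite sides with no edge between them.

**Theorem 1.** If $\kappa(\Pi)\le 1/2$, then the $3n$ presentations can be partitioned into $n$ fair Fights of three teams. If, in addition, the number of teams submitting each portfolio is divisible by three, then a fair schedule exists.

*Proof.* For a problem $p$, take two copies of the set of teams that chose $p$. Join $t$ in the first copy to $u$ in the second if $P(t)\cap P(u)=\{p\}$. If there is no edge between nonempty sets $L$ and $R$, then Lemma 1 gives $|L|+|R|\le 2b(p)\le d(p)$. So there is a perfect matching, which we write as $t\mapsto\sigma_p(t)$.

For each team $t$, form a Fight with agenda $P(t)$ in which $\sigma_p(t)$ presents $p$, for each $p\in P(t)$. The portfolio of $\sigma_p(t)$ meets the agenda only in $p$. Hence the three teams are distinct and the Fight is fair. Each presentation is used exactly once, because each $\sigma_p$ is a bijection.

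For the second statement, $\Pi$ consists of three copies of a profile $\Pi_0$ with the same correlation. Take the Fights just constructed for $\Pi_0$. Number the rounds, the three copies of each team, and the three problems of each team of $\Pi_0$ modulo 3. Use all the Fights in every round, and let copy $j+\ell$ of a team present that team's problem number $\ell$ in round $j$. Then each copy appears once per round and presents each of its problems once. ∎

### 4.2 Profiles without a fair schedule

**Theorem 2.** There are profiles of each of the following kinds in which all the numbers $d(p)$ are arbitrarily large.

(i) We have $3\mid n$ and $b(p)=d(p)/2$ for all $p$, and no fair round exists.

(ii) The remainder of $n$ is a prescribed $f\in\{1,2\}$, we have $b(p)=d(p)/3$ for all $p$, and no fair round exists.

(iii) For a prescribed $\varepsilon>0$ we have $\kappa(\Pi)\le 1/2+\varepsilon$, and at least $\delta n$ teams must withdraw before a fair schedule exists. Here $\delta>0$ depends only on $\varepsilon$.

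*Proof.* (i) Call the problems in each of the sets $\{1,6\}$, $\{2,5\}$, $\{3,4\}$ *opposite*. Take the eight portfolios that contain one problem from each set. Call a portfolio even or odd according to its number of problems from $\{4,5,6\}$; the even ones appear in Table 1. Let $x$ teams submit each even portfolio and $y$ teams each odd one, where $x\equiv1$ and $y\equiv 2\pmod 3$. Then $n=4(x+y)$ is divisible by three. For each $p$, the pairs form a 4-cycle with multiplicities $x,y,x,y$. So $d(p)=2(x+y)$ and $b(p)=x+y$.

The agenda of a fair Fight cannot contain two opposite problems, since the third Presenter would have chosen one of them. The agenda is therefore one of the eight portfolios. The portfolio of each Presenter arises from it by replacing exactly two problems with their opposites. Thus all three teams have portfolios of the same parity. A fair round would divide the $4x$ even teams into triples, which is impossible.

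(ii) Let the problems be the seven points of the Fano plane. Let $x$ teams submit each line, where $x\equiv f\pmod 3$. Then $n=7x\equiv f \pmod 3$, $d(p)=3x$ and $b(p)=x$.

Every round contains a Fight of four teams. Suppose that it is fair and has agenda $S$. For each $p\in S$, one of the three lines through $p$ misses the rest of $S$. The other two lines cover the three remaining points of $S$, so one of them is contained in $S$. Hence $S$ is a union of lines. This is impossible, since one line has three points and two lines have five.

(iii) Take five problems and integers $x>y>0$. Let $x$ teams submit each of the six portfolios containing problem 1, and let $y$ teams submit each of the other four. By Observation 1, $b(p)=3x$ for every $p$. Moreover, $d(1)=6x$ and $d(p)=3x+3y$ for $p\neq1$. So $\kappa(\Pi)=x/(x+y)$. Fix a ratio $x/y>1$ for which this is at most $1/2+\varepsilon$.

Only $4y$ teams avoid problem 1. By Observation 2, a set of teams with a fair schedule contains at most $6y$ teams that chose it. Thus at least $6(x-y)$ of the $6x+4y$ teams must withdraw. ∎

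## 5 Construction of a fair schedule

We now show that a constant margin removes the obstacles in Theorem 2(i) and (ii).

### 5.1 Two lemmas

The first lemma is the rounding argument of Beck and Fiala. We include the proof for completeness.

**Lemma 2.** Let a finite set of variables with rational values in $[0,1]$ be partitioned into groups, each with an integer sum. Let $\mathcal S$ be a family of sets of variables such that each variable lies in at most $h\ge1$ of them. In polynomial time, the variables can be rounded to 0 or 1 so that the sum of each group is unchanged and the sum of each set in $\mathcal S$ changes by less than $2h$.

*Proof.* Call a variable *floating* if its value is not an integer. Call a set in $\mathcal S$ *active* if it contains more than $2h$ floating variables. Suppose that there are $F>0$ floating variables. A group cannot contain exactly one of them, so at most $F/2$ groups contain any. There are fewer than $F/2$ active sets.

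Fixing the sums of these groups and sets imposes fewer than $F$ equations on the floating variables. At a vertex of the resulting polytope in $[0,1]^F$, at least one more variable is an integer. Move to such a vertex and repeat. The sum of a set is constant while the set is active. Afterwards, at most $2h$ of its variables change, each by less than 1 in total. ∎

Fix a problem $p$ again. For a family $\mathcal F$ of pairs, let $\mathcal F^\perp$ be the family of all pairs that meet every member of $\mathcal F$.

**Lemma 3.** If $\mathcal F$ is nonempty, then $\mathcal F^\perp$ consists of

(a) all pairs that contain $q$ or $r$, for two problems $q,r$; or

(b) all pairs that contain a problem $q$, and at most one further pair; or

(c) at most four pairs, involving at most four problems.

Moreover, $\mathcal F^\perp=\mathcal F_0^\perp$ for some nonempty $\mathcal F_0\subseteq\mathcal F$ with at most six members.

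*Proof.* If $\mathcal F$ has one member, we are in case (a). Suppose that it has several members, all containing $q$. A member of $\mathcal F^\perp$ that avoids $q$ must contain all their other elements, which gives case (b). Otherwise $\mathcal F$ is a triangle or contains two disjoint pairs, and we are in case (c).

Take a minimal nonempty $\mathcal F_0=\{A_1,\dots,A_k\}\subseteq\mathcal F$ with $\mathcal F_0^\perp=\mathcal F^\perp$. If $k\ge2$, minimality gives pairs $B_1,\dots,B_k$ such that $A_i\cap B_j=\emptyset$ exactly when $i=j$. The theorem of Bollobás (1965) states that such a system of $a$-sets $A_i$ and $b$-sets $B_i$ has $k\le\binom{a+b}{a}$. Hence $k\le6$. ∎

### 5.2 The main theorem

The theorem permits a number of *exceptional* teams with arbitrary portfolios. We use them in Section 6 to deal with rarely chosen problems.

**Theorem 3.** Suppose that every school has at most $g$ teams. Let $e<n$ teams be declared exceptional, and let $d$ and $b$ refer to the profile of the remaining, *regular* teams. Put
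$$C=650+15(e+g).$$
Assume that one of the following holds for the problems chosen by regular teams.

(i) $3\mid n$, and $b(p)\le d(p)/2-C$ for every $p$.

(ii) $d(p,q)\le d(p)/3-C$ for every $p$ and every $q\ne p$.

Then there is a fair, non-cooperative and order fair schedule for all $n$ teams in which no two teams meet twice. It can be found in polynomial time.

*Proof.* By Observation 1, both assumptions imply that
$$d(p,q)\le b(p)\le d(p)/2-C,\qquad\text{and hence}\qquad d(p)\ge 2C. \tag{1}$$
The regular teams choose at least five problems, since otherwise $b(p)=d(p)$.

**Step 1: assigning problems to rounds.** Exceptional teams present their problems in any order. For each regular team, fix one order of its portfolio and consider the three cyclic shifts of this order. Give each shift a variable of value $1/3$, and let these three variables form a group.

For a round $j$, a problem $p$ and a set $X\ni p$ of at most three problems, consider the shifts of teams $t$ with $X\subseteq P(t)$ that put $p$ into round $j$. Their variables have sum $d(X)/3$. Each variable lies in $3\cdot4=12$ such sets. Lemma 2 therefore selects one shift for each regular team so that
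$$\bigl|\,\#\{t \text{ regular}: X\subseteq P(t),\ t\text{ presents }p\text{ in round }j\}-d(X)/3\,\bigr|<24. \tag{2}$$

We now build the rounds one after another. Fix a round, and call a regular team that presents $p$ in this round a *$p$-presenter*. Call two teams *barred* if they are schoolmates or have met in an earlier round. Each team is barred from at most $\gamma=(g-1)+6=g+5$ others. It suffices to construct a fair round in which no barred teams meet.

**Step 2: special Fights.** We first form one Fight for each exceptional team and $f$ Fights of four teams. There are at most $e+2$ of these *special* Fights.

Let an exceptional team $t$ present $p$. Choose two problems $q,r\notin P(t)$ of the regular profile. We add to $t$ a $q$-presenter that avoids $p$ and $r$, and an $r$-presenter that avoids $p$ and $q$. By (1) and (2), the number of candidates for the first place exceeds
$$\frac{d(q)-d(q,p)-d(q,r)}3-72\ \ge\ \frac{2C}3-72,$$
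and the same holds for the second place.

If $f>0$, then assumption (ii) holds. For a Fight of four teams, take any four problems of the regular profile as the agenda. For each of them we need a presenter that avoids the other three. By (ii) and (2), there are more than $C-96$ candidates.

When we fill a place, at most $e+2$ candidates are already used, and at most $3\gamma$ are barred from a team in the Fight. Both lower bounds exceed $e+2+3\gamma$. So all special Fights can be filled greedily.

The remaining teams are regular, and they must fill $s'=s-e-f$ rooms of size three. Let $a(p)$ be the number of remaining $p$-presenters. Then $\sum_p a(p)=3s'$, and
$$d(p)/3-26-e<a(p)<d(p)/3+24. \tag{3}$$

**Step 3: choosing the agendas.** Let $n'=n-e$. Then $3s'=n'-2e-4f$, which is positive by (1). Give each regular team a variable of value $s'/n'$, and put all these variables into one group. For each nonempty set $X$ of problems, consider the set of regular teams whose portfolio contains $X$. Its sum differs from $d(X)/3$ by at most $(2e+4f)/3<e+3$, and each team lies in seven such sets.

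Lemma 2 selects exactly $s'$ teams. We take their portfolios, with multiplicities, as the *initial agendas*. They satisfy
$$\bigl|\,\#\{\text{initial agendas containing }X\}-d(X)/3\,\bigr|<17+e. \tag{4}$$

Next we adjust the agendas until each problem $p$ lies in exactly $a(p)$ of them. As long as this fails, some problem $p$ occurs too often and some problem $q$ too rarely. Choose an agenda that contains $p$ but not $q$, delete $p$ from it and *insert* $q$. A problem that initially occurs too often is never inserted. By (3) and (4),
$$\text{each problem is inserted at most }40+e\text{ times.} \tag{5}$$

The required agenda always exists. More than $d(p)/3-26-e$ agendas contain $p$, and by (4) and (5), fewer than $d(p,q)/3+57+2e$ contain both $p$ and $q$. By (1), the difference is at least $2C/3-83-3e>0$.

**Step 4: a Hall inequality.** Fix a problem $p$ and put $N=a(p)$. There are $N$ remaining $p$-presenters and $N$ agendas containing $p$. By (1) and (3), $N\ge8\gamma$.

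*Claim.* Let $L$ be a nonempty set of these teams and $R$ a nonempty set of these agendas. If the pair of every team in $L$ meets the pair of every agenda in $R$, then $|L|+|R|\le N-8\gamma$.

To prove the claim, let $\mathcal F$ be the family of pairs of the teams in $L$. Put $\mathcal B=\mathcal F^\perp$ and $\mathcal A=\mathcal B^\perp$. Then $\mathcal B$ contains the pairs of the agendas in $R$, and $\mathcal A\supseteq\mathcal F$. Both families are nonempty, and both have one of the forms in Lemma 3.

For a family of any of these forms, the number of triples that contain $p$ and have their pair in the family is a signed sum of at most four numbers of the form "triples containing $X$", where $p\in X$. In case (a), for example, $w=d(p,q)+d(p,r)-d(p,q,r)$. Hence (2) gives
$$|L|\le w(\mathcal A)/3+96.$$
Similarly, by (4), at most $w(\mathcal B)/3+4(17+e)$ initial agendas contain $p$ and have their pair in $\mathcal B$.

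Lemma 3 also provides a set $Y$ of at most four problems with the following property. Every member of $\mathcal B$ contains a set $Z\subseteq Y$ such that all pairs containing $Z$ belong to $\mathcal B$. Consider an agenda in $R$ into which no problem of $Y\cup\{p\}$ was inserted. Its initial version already contained $p$ and such a set $Z$, so it has just been counted. By (5), there are at most $5(40+e)$ other agendas in $R$. Thus
$$|R|\le w(\mathcal B)/3+268+9e.$$

Lemma 1, (1) and (3) now yield
$$|L|+|R|\le\frac{2b(p)}3+364+9e\le\frac{d(p)-2C}{3}+364+9e<N+390+10e-\frac{2C}3 .$$
Since $2C/3>433+10e+10g$, the right-hand side is less than $N-8(g+5)$. This proves the claim.

**Step 5: seating the teams.** We process the problems one at a time. For a problem $p$, consider the bipartite graph between the $N$ remaining $p$-presenters and the $N$ agendas containing $p$. Say that a team is *barred from an agenda* if it is barred from a team already seated there. A team is barred from at most $\gamma$ agendas, and at most $2\gamma$ teams are barred from any one of these agendas. Join $t$ to $S$ if $P(t)\cap S=\{p\}$ and $t$ is not barred from $S$.

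Let $L$ and $R$ be nonempty sets of teams and agendas with no edge between them. By Lemma 3, there is a set $L_0\subseteq L$ of at most six teams such that any pair meeting the pairs of all teams in $L_0$ meets the pairs of all teams in $L$. Remove from $R$ the at most $6\gamma$ agendas from which some member of $L_0$ is barred. We distinguish two cases.

- Some agenda remains. The claim applies to $L$ and the remaining agendas, so $|L|+|R|\le N-2\gamma$.
- No agenda remains, so $|R|\le6\gamma$. Fix $S\in R$, and remove from $L$ the at most $2\gamma$ teams barred from $S$. At most $N-8\gamma$ teams remain, by the claim if there are any and by $N\ge 8\gamma$ otherwise. Hence $|L|+|R|\le N$.

By Hall's theorem there is a perfect matching, and we seat the $p$-presenters accordingly.

After all problems have been processed, each agenda has three teams. No two of them are barred, and each portfolio meets the agenda only in the problem presented by its team. Together with the special Fights, this gives the required round.

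Finally, we reorder the speakers to obtain order fairness, as recalled in Section 3.1. All steps run in polynomial time. ∎

## 6 Consequences

### 6.1 A fixed list of problems

In the actual competition, teams choose from a list of 17 problems. For a list of fixed length, the additive margin can be replaced by a condition on the correlation alone.

**Theorem 4.** Let $\theta=1/2$ if $3\mid n$, and $\theta=1/3$ otherwise. For all $m$, $g$ and $\varepsilon>0$ there is an $n_0$ such that the following holds. Every profile with $n\ge n_0$ teams, at most $m$ problems, schools of size at most $g$ and $\kappa(\Pi)\le\theta-\varepsilon$ has a schedule with all the properties in Theorem 3.

For $m\ge7$ and each remainder of $n$ modulo 3, there are arbitrarily large profiles with $\kappa(\Pi)=\theta$ and no weakly fair schedule.

*Proof.* We may assume that $\varepsilon<1/2$. Put $K_0=1$ and $K_{i+1}=\lceil(650+15g+16mK_i)/\varepsilon\rceil$, and let $n_0=mK_m+1$. One of the $m+1$ disjoint intervals $[K_i,K_{i+1})$ with $0\le i\le m$ contains none of the numbers $d(p)$. For this $i$, declare a team exceptional if it chose a problem with $d(p)<K_i$. There are $e\le mK_i<n$ exceptional teams.

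Let $d'$ and $b'$ refer to the regular teams. A problem $p$ chosen by a regular team has $d(p)\ge K_{i+1}$, so
$$b'(p)\le(\theta-\varepsilon)d(p)\le\theta d'(p)+e-\varepsilon K_{i+1}\le\theta d'(p)-650-15(e+g).$$
Since $d'(p,q)\le b'(p)$, Theorem 3 applies. The last statement follows from Theorem 2(i) and (ii). ∎

Theorem 4 covers very popular problems. Take six problems, and let $x$ teams submit each portfolio containing problem 1 and $y$ teams each other portfolio, where $2x/3<y\le x$. Then $\kappa(\Pi)=4x/(4x+6y)<1/2$, while $d(1)/n=x/(x+y)$. This share can be made arbitrarily close to the bound $3/5$ of Observation 2.

### 6.2 Randomly generated profiles

In their experiments, Cechlárová et al. (2023) use eight, six and three problems with relative popularities 1, 2 and 4, respectively. We keep these weights and let the teams choose independently, with the probability of a portfolio proportional to the product of its three weights.

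**Theorem 5.** In this model, with schools of bounded size, the following holds with probability tending to 1 as $n\to\infty$. A schedule with all the properties in Theorem 3 exists, but a strongly fair schedule does not.

*Proof.* The weights have sum 32, and their squares have sum 80. So the pairs of problems other than $p$ have total weight 441, 412 or 360 when $p$ has weight 1, 2 or 4, respectively. Those containing a given problem $q$ have total weight at most $4\cdot27=108$. A team that chooses $p$ therefore chooses $q$ with probability at most $108/360<1/3$. By the law of large numbers, assumption (ii) of Theorem 3 holds with $e=0$ with probability tending to 1.

All portfolios together have weight $(8\cdot441+12\cdot412+12\cdot360)/3=4264$. A given problem of weight 4 is thus chosen with probability $1440/4264>1/3$. With probability tending to 1, Observation 2 excludes strong fairness. ∎

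### 6.3 Strong fairness

For strong fairness we do not determine the threshold, but we can bound it.

**Theorem 6.** If $\kappa(\Pi)\le1/13$, then a strongly fair schedule exists. For every $\varepsilon>0$, there are arbitrarily large profiles with $\kappa(\Pi)\le1/4+\varepsilon$ and no strongly fair schedule.

*Proof.* If $\kappa(\Pi)\le1/13$, then
$$2d(p)=\sum_{q\ne p}d(p,q)\le\frac1{13}\sum_{q\ne p}d(q)=\frac{3n-d(p)}{13},$$
so $d(p)\le n/9$. Each portfolio therefore meets the portfolios of at most $n/3-3<s$ other teams. By the theorem of Hajnal and Szemerédi (1970), a graph of maximum degree less than $s$ can be partitioned into $s$ independent sets whose sizes differ by at most one. So we can fill each room with teams whose portfolios are pairwise disjoint. Keeping these groups for all three rounds gives a strongly fair schedule.

For the second statement, take nine problems. Let $x$ teams submit each portfolio containing problem 1, and let $y<x$ teams submit each other portfolio. Then $\kappa(\Pi)=x/(x+3y)$, which is close to $1/4$ when $x/y$ is close to 1. But $d(1)=28x>(28x+56y)/3=n/3$, so Observation 2 applies. ∎

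## 7 Conclusion

We have determined how much correlation a large tournament with a fixed list of problems and schools of bounded size can always tolerate. The answer is the same for fair and weakly fair schedules, and it does not change when the German criteria are added. It does depend on the number of teams modulo 3: a single room of four teams lowers it from $1/2$ to $1/3$.

The constant in Theorem 3 has not been optimized, and it is far too large for present regional tournaments. Our examples show only that it must be positive. We do not know whether the strict inequalities $b(p)<d(p)/2$ and $b(p)<d(p)/3$ already guarantee a fair schedule in the two cases. The threshold for strong fairness remains between $1/13$ and $1/4$, and the threshold for tournaments with many rooms of four teams is also open.
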